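# The price of combining inductive and approximative learning: a law of the iterated logarithm

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A learner that reads random examples of a function can be asked for two things. It should settle at last on one correct program, as in Gold's model [7], and its hypotheses on the way should meet prescribed error bounds, as in Valiant's [14]. These demands conflict. In order to settle, the learner must be patient with a program that is slow to answer. In order to be accurate, it must drop a program that never answers.

Menzel and Stephan [9, Theorem 4.6] showed that both demands can be met precisely for the *weakly consistently* learnable classes. Their theorem is qualitative. The sample bounds in its proof involve halting times of programs, they wait until a whole initial segment of the arguments has been drawn, and they come with no lower bound. Later work has treated delayed consistency [1,3] and the combination of approximation with partial learning [6], but as far as we know the number of examples needed has remained undetermined.

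Our objective is a quantitative version of that theorem. Weak consistency comes with a *delay* $b$: a hypothesis must be right at $x$ once the data up to $b(x)$ are known. We prove the following.

- Every weakly consistently learnable class has a learner whose sample bounds are explicit in the delay and the distribution.
- For recursive delays and distributions, the term that depends on the delay is optimal, including its constant. For instance, take the distribution $pr(x)=\frac1{(x+1)(x+2)}$ used in [9], and let $b$ be a polynomial. Then error and failure probability below $\frac1{n+1}$ are reached with
$$(1+o(1))\,b(n)^2\ln\ln n$$
examples, and for some class the factor $1$ cannot be lowered. One learner attains the corresponding bound for all power laws at once.
- Weak consistency already follows if, under a single recursive distribution of full support, the learner approximates and its hypotheses stay bounded with positive probability.

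The upper bounds rest on one observation. The learner does not need to see $f(0),\dots,f(b(x))$. It only needs a bound on these values, and a single example supplies one.

$\varphi$ is a fixed acceptable numbering of the partial recursive functions, and $S$ always denotes a class of total functions from $\mathbb N$ to $\mathbb N$. A *string* $\tau$ is a finite sequence of natural numbers, regarded as a function on $[0,|\tau|)$. For a function or string $f$, its prefix of length $\ell$ is $f[\ell]$. "Almost all" means all but finitely many, and $a_n\sim b_n$ means $a_n/b_n\to1$.

Sections 2 and 3 provide the inductive and the probabilistic tools. Section 4 contains the upper bounds and the characterization, and Section 5 the matching lower bound.

## 2 Inductive Learning with Delay

A *learner* is a partial recursive function $L$ from finite sequences of pairs $(x,y)$ to $\mathbb N\cup\{?\}$ whose domain is closed under prefixes. Its outputs other than ? are its *hypotheses* $e_0,e_1,\dots$. It *Ex-learns* $f$ on an infinite sequence of examples iff it outputs infinitely many hypotheses and almost all of them equal one index of $f$. It Ex-learns $S$ iff it does so for every $f\in S$ on every listing of the graph of $f$. A finite sequence is *unambiguous* iff its pairs belong to the graph of some function.

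**Definition 2.1 (Weakly Consistent [9]).** $L$ is **weakly consistent** iff there are numbers $b_x\ge x$ with the following property. On any unambiguous sequence whose arguments include $0,\dots,b_x$, the learner outputs a hypothesis that computes the given value at $x$.

The numbers $b_x$ need not be computable. Akama and Zeugmann [1] studied constant delays $b_x-x$, and Case and Kötzing [3] dynamically computed ones. We want a normal form in which the learner knows how far its hypothesis is correct. The first step is a version of the familiar amalgamation of finitely many programs (see [4]).

**Lemma 2.2 (Stabilization).** *There is an algorithm that reads pairs $(a_0,\sigma_0),(a_1,\sigma_1),\dots$, where $\sigma_n\subseteq\varphi_{a_n}$ is an explicitly given finite function, and answers the $n$'th pair with an index $e_n$ such that $\sigma_n\subseteq\varphi_{e_n}$. If the $a_n$ are bounded, all $\sigma_n$ are contained in $f$, and each $x$ is in almost all $dom(\sigma_n)$, then the $e_n$ converge to an index of $f$.*

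*Proof.* For a finite set $E$, let $p(E)$ be a program that runs all programs in $E$ in parallel and returns the first value found. Say that $E$ *passes at $n$* iff $a_n\in E$ and $\sigma_n\subseteq\varphi_{p(E)}$. This is decidable, since $a_n\in E$ makes $\varphi_{p(E)}$ defined on $dom(\sigma_n)$.

Enumerate all pairs $(E,j)$. At step $n$, look among the first $n$ of them for the first one such that $j\le n$ and $E$ passes at $j,\dots,n$. Output $p(E)$, or $a_n$ if there is no such pair.

Under the additional assumptions, every number that occurs infinitely often among the $a_n$ is an index of $f$. The set of these numbers passes at almost all $n$. Hence there is a first pair $(E,j)$ such that $E$ passes at all $n\ge j$. The outputs converge to $p(E)$, and $\varphi_{p(E)}=f$. $\square$

**Definition 2.3 (Delay).** A **delay function** is a nondecreasing $b:\mathbb N\to\mathbb N$ with $b(x)\ge x$. The class $S$ **has delay** $b$ iff there are recursive functions $G,r$ on strings such that

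- $r(\tau)\le|\tau|$, and $\varphi_{G(\tau)}(x)\downarrow=\tau(x)$ for all $x<r(\tau)$;
- $r(\tau)>x$ whenever $|\tau|>b(x)$;
- for every $f\in S$, $G(f[\ell])$ converges to an index of $f$ as $\ell\to\infty$.

**Lemma 2.4 (Criterion for a Delay).** *Let $T_0,T_1,\dots$ be uniformly recursive sets of strings and $B(K,x)\ge x$ numbers such that*

(i) *for each $f\in S$, some $T_K$ contains all prefixes of $f$;*

(ii) *each $\tau\in T_K$ with $|\tau|>B(K,x)$ agrees on $[0,x]$ with some $\varphi_e$, $e\le K$.*

*Then $S$ has a delay. If $B$ is recursive, $S$ has delay $b(x)=\max\{B(K,y):K,y\le x\}$.*

*Proof.* Given $\tau$, let $K$ be the least number below $|\tau|$ with $\tau\in T_K$, or $K=|\tau|$ if there is none. Run the programs $e\le K$ for $|\tau|$ steps on all arguments below $|\tau|$. If $B$ is recursive and $K<|\tau|$, continue until a program as in (ii) has been found for every $x$ with $B(K,x)<|\tau|$. Among these programs and a table for $\tau[K]$, let $G(\tau)$ be one that is now known to reproduce the longest prefix of $\tau$. Let $r(\tau)$ be the length of this prefix.

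We have $r(\tau)\ge K$, so $r(\tau)>x$ if $K>x$. If $K\le x$ and $B$ is recursive, then $|\tau|>b(x)$ implies $r(\tau)>x$ by (ii). For arbitrary $B$ the same holds once $b(x)$ is increased by the largest finite running time of a program $e\le x$ on an argument $y\le x$.

On the prefixes of an $f\in S$, the number $K$ is bounded by (i), so $G$ takes only finitely many values. To make $G$ converge, apply Lemma 2.2 to the pairs $(G(\tau[\ell]),\tau[r(\tau[\ell])])$, $\ell=0,\dots,|\tau|$, and replace $G(\tau)$ by the last answer. $\square$

**Proposition 2.5 (Normal Form).** *$S$ is weakly consistently Ex-learnable iff $S$ has a delay. If the numbers $b_x$ of the learner are the values of a recursive delay function $b$, then $S$ has delay $b$.*

*Proof.* Given a weakly consistent Ex-learner $L$, put $\tau$ into $T_K$ iff $|\tau|\le b_0$ or the output of $L$ on the graph of $\tau$, listed in natural order, is at most $K$. Apply Lemma 2.4 with $B(K,x)=\max_{y\le x}b_y$. Conversely, applying $G$ to the longest initial segment contained in the data gives a weakly consistent Ex-learner with $b_x=b(x)$. $\square$

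## 3 Probabilities and Horizons

From now on the arguments $x_1,x_2,\dots$ are drawn independently from a distribution $pr$ on $\mathbb N$ that is *fair*, which means $pr(x)>0$ for all $x$. We call $pr$ *recursive* iff $x\mapsto pr(x)$ is a recursive function with rational values. We call it a *power law* iff it is nonincreasing and $pr(x)\sim cx^{-\alpha}$ for some $c>0$, $\alpha>1$. Put
$$q(z)=\min_{x\le z}pr(x),\qquad tail(z)=\sum_{x>z}pr(x),\qquad \kappa(\rho)=\min\{z:tail(z)\le\rho\}.$$
The *error* of a program $e$ for a total function $g$ is the probability of the set on which $\varphi_e$ is undefined or differs from $g$.

**Definition 3.1 (Sample Bound).** A sequence $(s_n)$ is a **sample bound** for $L$ under $pr$ iff the following holds for all $n$ and all total $g$, computable or not. With probability greater than $\frac n{n+1}$, $L$ outputs $e_n$ after at most $s_n$ examples of $g$, and the error of $e_n$ is less than $\frac1{n+1}$.

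Asymptotic formulas for sample bounds are meant for almost all $n$. We use the standard estimates of Chernoff and Hoeffding [8].

**Fact 3.2 (Frequencies).** *Let $h$ be the relative frequency, in $v$ independent trials, of an event of probability $p$, and let $0<d\le c$. If $p\ge c+d$, then $h\le c$ has probability at most $\exp(-\frac{vd^2}{2(c+d)})$. If $p\le c-d$, the same bound holds for $h\ge c$. In any case, $|h-p|>d$ has probability at most $2\exp(-2vd^2)$.*

The next algorithm is a more economical form of the one in [9, Proposition 3.2]. Throughout,
$$\delta_n=\frac1{10(n+1)(n+2)}.$$

**Proposition 3.3 (Collecting a Heavy Set).** *Let $(\rho_n)$ be a recursive sequence of rationals with $0<\rho_n<\frac1{n+1}$, and put*
$$d_n=\frac15\Big(\frac1{n+1}-\rho_n\Big),\qquad v_n=\Big\lceil\frac{2\ln(1/\delta_n)}{(n+1)d_n^2}\Big\rceil,$$
$$u_n=v_n+\Big\lceil\frac2{d_n}\Big(\kappa\big(\tfrac{d_n}2\big)+1+\ln\frac1{\delta_n}\Big)\Big\rceil .$$
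*There is an algorithm which, given $n$ and reading $x_1,x_2,\dots$, outputs with probability 1 a set $X_n$ of arguments it has read. For every fair $pr$,*

(a) *$pr(X_n)\le\frac n{n+1}$ has probability at most $2\delta_n$;*

(b) *with probability at least $1-3\delta_n$, $X_n$ is output after at most $u_n$ draws and $X_n\subseteq[0,\kappa(\rho_n)]$.*

*Proof.* We drop the index $n$. The algorithm is as follows.

1: Read $v$ arguments, and let $h(A)$ be the fraction of them lying in $A$.

2: Let $z$ be least with $h((z,\infty))\le\rho+d$.

3: Read further arguments until the set $Y$ of these further arguments satisfies $h(\mathbb N\setminus Y)\le2d$.

4: Output $X=Y\cap[0,z]$.

Step 3 ends with probability 1, because the first $v$ arguments reappear. Each use of Fact 3.2 below has $c+d\le\frac1{n+1}$ and therefore gives a bound of at most $\delta$.

(a) Let $z'$ be the last number with $tail(z')\ge\rho+2d$, if there is one. The event $z\le z'$ implies $h((z',\infty))\le\rho+d$, so it has probability at most $\delta$. Next condition on $x_{v+1},x_{v+2},\dots$, which are independent of $h$. Almost surely there is a last set $Y'$ of the form $\{x_{v+1},\dots,x_m\}$, $m\ge v$, with $pr(\mathbb N\setminus Y')\ge3d$. Stopping at or before $Y'$ implies $h(\mathbb N\setminus Y')\le2d$, which has probability at most $\delta$. Outside these two events, $pr(\mathbb N\setminus X)<\rho+5d=\frac1{n+1}$.

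(b) By Fact 3.2, $z>\kappa(\rho)$ has probability at most $\delta$. Let $Y''=\{x_{v+1},\dots,x_u\}$. The probability that $Y''$ is disjoint from some subset of $[0,\kappa(d/2)]$ of mass above $d/2$ is at most $2^{\kappa(d/2)+1}\exp(-(u-v)d/2)\le\delta$. Otherwise $pr(\mathbb N\setminus Y'')\le d$, and then $h(\mathbb N\setminus Y'')>2d$ has probability at most $\delta$. $\square$

We now ask how far the largest function value seen can be trusted to bound the unseen ones.

**Definition 3.4 (Horizon).** A **horizon** is a recursive rule assigning to $x_1,\dots,x_m$ a number $H_m$ such that

- $H_m$ is at least the first number not among $x_1,\dots,x_m$;
- for every fair distribution and every total $g$, it holds with probability 1 that for almost all $m$,
$$g(z)\le\max\{g(x_1),\dots,g(x_m)\}\quad\text{for all }z<H_m. \tag{1}$$

Given $pr$, let $W(\ell,n)$ be the least $w$ such that, with probability at least $1-\delta_n$, $H_m>\ell$ for all $m\ge w$.

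The first number not drawn is itself a horizon, the *plain* one. By a union bound, every horizon satisfies
$$W(\ell,n)\le\Big\lceil\frac{\ln((\ell+1)/\delta_n)}{q(\ell)}\Big\rceil. \tag{2}$$
We improve on this by the blocking argument that underlies the law of the iterated logarithm for sample extremes [12]. For $i\ge1$ let $c_i=\lceil\ln(i+2)\rceil$ and $\lambda_i=c_i+3\lceil\ln c_i\rceil$. Then $\lambda_i\sim\ln i$ and
$$\sum_i\lambda_i\exp(-\lambda_i)\le\sum_i\frac4{(i+2)c_i^2}<\infty. \tag{3}$$

**Proposition 3.5 (A Horizon for One Distribution).** *Let $pr$ be recursive and fair, and let $\ell_0\le\ell_1\le\dots$ be recursive and unbounded. Let $N'_j$ be the number of different values $\lfloor\log_2(1/q(\ell_i))\rfloor$ with $i\le j$, and $w_j=\lceil\lambda_{N'_j}/q(\ell_j)\rceil$. There is a horizon such that, under $pr$, for almost all $n$ we have $W(\ell_j,n)\le\max\{w_j,n\}$ for all $j$.*

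*Proof.* Raise an *alarm* at time $m$ iff the relative frequency of some $x\le m$ differs from $pr(x)$ by more than $m^{-1/3}$. In case of an alarm, $H_m$ is the plain horizon. Otherwise it is the maximum of the plain horizon and all $\ell_j+1$ with $w_j\le m$.

Under $pr$, an alarm at time $m$ has probability at most $2(m+1)\exp(-2m^{1/3})$. For large $n$, the sum of these terms over $m\ge n$ is below $\delta_n$. This gives the bound on $W$. Under any other distribution there is almost surely an alarm at almost all times, so (1) holds.

It remains to prove (1) under $pr$. For the $j$ with $N'_j=k$, the numbers $1/q(\ell_j)$ lie in one real interval $[2^a,2^{a+1})$. Cut it into $\lambda_k$ equal parts and divide these $j$ into groups accordingly. Each group is finite. If $i$ is its first and $j$ its last member, then $q(\ell_j)/q(\ell_i)\ge1-1/\lambda_k$.

Choose a point $z$ at which $g$ is maximal on $[0,\ell_j]$. The probability that $z$ is not among the first $w_i$ draws is at most
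$$\exp(-w_iq(\ell_j))\le\exp(1-\lambda_k).$$
By (3) and the Borel–Cantelli lemma, almost surely all but finitely many groups have their point $z$ drawn by the time they first contribute to $H_m$. The points of the other groups are drawn eventually. This proves (1). $\square$

For power laws the distribution need not be known.

**Proposition 3.6 (One Horizon for All Power Laws).** *There is a horizon such that, for every power law, every $\epsilon>0$ and every sequence with $\ell_n\ge n^\epsilon$ for almost all $n$,*
$$W(\ell_n,n)\le(1+o(1))\frac{\ln\ln\ell_n}{pr(\ell_n)}.$$

*Proof.* Let $z_1=1$, $z_{i+1}=z_i+\lceil z_i/\lambda_i\rceil$ and $I_i=[z_i,z_{i+1})$. Then $z_{i+1}\sim z_i$. From $(1+1/\lambda_i)^{i-1}\le z_i\le2^i$ we get $\ln\ln z_i\sim\lambda_i$.

Call $I_i$ *full* once $h_i=\lambda_i(|I_i|+1)$ draws, counted with repetition, have fallen into it. Raise an alarm at time $m$ iff, for some $x<m$, the relative frequency of $x+1$ exceeds that of $x$ by more than $2m^{-1/3}$. Let $H_m$ be the maximum of the plain horizon and, if there is no alarm, all $z_i$ with $I_i$ full.

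If $pr$ is not nonincreasing, there is almost surely an alarm at almost all times, and (1) holds. Let $pr$ be nonincreasing, and let $g$ be maximal on $[0,z_i)$ at $z$. Then $pr(I_i)\le|I_i|\,pr(z)$. So $I_i$ becomes full before $z$ is drawn with probability at most
$$\Big(1-\frac1{|I_i|+1}\Big)^{h_i}\le\exp(-\lambda_i),$$
and (1) follows from (3) as before.

Now let $pr$ be a power law, and let $i$ be least with $z_i>\ell_n$. Then $z_i\sim z_{i+1}\sim\ell_n$ and $pr(I_i)\sim|I_i|\,pr(\ell_n)$. Fix $\eta>0$ and put $w=\lceil(1+\eta)\ln\ln\ell_n/pr(\ell_n)\rceil$. The expected number of the first $w$ draws in $I_i$ is $(1+\eta+o(1))h_i$. By Fact 3.2, $I_i$ fails to be full at time $w$ with probability $\exp(-\Omega(h_i))$, where $h_i\ge z_i>n^\epsilon$. Alarms obey the estimate from the previous proof, and $w\ge\ell_n$ for large $n$. Hence the probability that $I_i$ is not full at time $w$, or that there is an alarm at some time $m\ge w$, is $o(\delta_n)$. $\square$

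## 4 Combining Inductive Learning with Fast Approximation

**Definition 4.1 (Combined Learner [9]).** $L$ **combines Ex-learning of $S$ with universal approximation** iff, under every fair distribution, $L$ has a sample bound and Ex-learns each $f\in S$ with probability 1. We then call $L$ a **combined learner** for $S$.

**Theorem 4.2 (The Basic Learner).** *Let $S$ have delay $b$. For every horizon and every sequence $(\rho_n)$ as in Proposition 3.3, $S$ has a combined learner which under every fair distribution has the sample bound*
$$s_n=n+\max\{u_n,\ W(b(\kappa(\rho_n)),n)\}.$$

*Proof.* Take $G,r$ from Definition 2.3. The learner $M$ runs the algorithms for $X_0,X_1,\dots$ on the arguments of its examples. It outputs ? on empty or ambiguous input. Having read $m\ge1$ examples and output $n$ hypotheses so far, it proceeds as follows.

1: Let $\Sigma$ be the finite set of all strings of length $H_m$ whose entries do not exceed the largest function value seen. Let $R=\min\{r(\tau):\tau\in\Sigma\}$.

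2: Find the least $j$ with $n\le j\le m$ such that $X_j$ is already known and $X_j\subseteq[0,R)$. If there is none, output ? and wait for the next example.

3: Let $\sigma_n$ be the data restricted to $X_j$, and let $a_n=\min\{G(\tau):\tau\in\Sigma,\ \sigma_n\subseteq\tau\}$.

4: Pass $(a_n,\sigma_n)$ to the algorithm of Lemma 2.2 and output its answer $e_n$.

The set in step 3 is nonempty because $R\le H_m$. Moreover $\sigma_n\subseteq\varphi_{a_n}$ by the choice of $R$. So $M$ is total, and $e_n$ is correct on $X_j$.

(a) *Approximation.* Fix $n$ and any total target function. The probability that $pr(X_j)\le\frac j{j+1}$ for some $j\ge n$ is at most $\sum_{j\ge n}2\delta_j=\frac1{5(n+1)}$. Outside this event, $e_n$ has error less than $\frac1{n+1}$ if it is output.

Let $m_0=s_n-n$, and note that $m_0\ge u_n>n$. With probability at least $1-4\delta_n$, at all times $m\ge m_0$ the set $X_n$ is known, $X_n\subseteq[0,\kappa(\rho_n)]$, and $H_m>b(\kappa(\rho_n))$. The last inequality gives $R>\kappa(\rho_n)$. So from time $m_0$ on, step 2 succeeds at every time until $e_n$ has been output, and this happens by time $s_n$. The total failure probability is at most $\frac1{5(n+1)}+4\delta_n<\frac1{n+1}$.

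(b) *Convergence.* Let $f\in S$. By (a), $M$ almost surely outputs infinitely many hypotheses. Almost surely $pr(X_j)>\frac j{j+1}$ for almost all $j$, so by fairness every $x$ is in almost all $dom(\sigma_n)$. By (1), almost surely $f[H_m]\in\Sigma$ for almost all $m$. Then $a_n\le\max_\ell G(f[\ell])<\infty$ for almost all $n$, and Lemma 2.2 shows that $M$ Ex-learns $f$. $\square$

Together with (2), this gives explicit bounds for all weakly consistently learnable classes and all fair distributions. The better horizons lead to the following quantity.

**Definition 4.3 (Critical Sample Size).** For a fair $pr$ and a delay function $b$, let
$$k_n=\min\Big\{x:tail(x)<\frac1{n+1}\Big\},\qquad\mu_n=q(b(k_n)).$$
Let $N_n$ be the number of different values $\lfloor\log_2(1/\mu_j)\rfloor$ with $j\le n$. The **critical sample size** is
$$\Lambda_n=\frac{\ln N_n}{\mu_n}.$$

Thus $1/\mu_n$ is the expected waiting time for the rarest argument that matters at accuracy level $n$, and $N_n$ counts the orders of magnitude these waiting times have taken so far. Note that $N_n\le n+1$ and $N_n\to\infty$.

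**Theorem 4.4 (Upper Bound).** *For every recursive fair $pr$ there is a recursive sequence $u_n>n$, depending only on $pr$, such that the following holds. Every class with a recursive delay $b$ has a combined learner with the sample bound*
$$n+\max\{u_n,\ (1+o(1))\Lambda_n\}$$
*under $pr$. For an arbitrary delay $b$, the same holds with $\ln\ln(1/\mu_n)/\mu_n$ in place of $\Lambda_n$.*

*Proof.* Take $\rho_n=tail(k_n)$ in Theorem 4.2, so that $\kappa(\rho_n)=k_n$. For recursive $b$, use Proposition 3.5 with $\ell_j=b(k_j)$, where $N'_j=N_j$. For arbitrary $b$, use it with $\ell_j=j$, and observe that $N'_j\le1+\log_2(1/\mu_n)$ for $j=b(k_n)$. $\square$

Next we turn to necessity. For Ex-learning alone, lowering the required success probability makes more and more classes learnable [11]. In the presence of approximation it does not, which is in line with Minicozzi's union theorem for reliable learners [10]. The equivalence of (1) and (2) below is the theorem of Menzel and Stephan.

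**Theorem 4.5 (Characterization).** *The following properties of $S$ are equivalent.*

(1) *$S$ is weakly consistently Ex-learnable.*

(2) *$S$ has a combined learner.*

(3) *There are a recursive fair $pr$ and a learner $L$ with a sample bound under $pr$ such that, on each $f\in S$, the hypotheses of $L$ are bounded with positive probability under $pr$.*

*Moreover, given a recursive fair $pr$, the learner in (2) or (3) can be chosen with a recursive sample bound under $pr$ iff $S$ has a recursive delay.*

*Proof.* Proposition 2.5 and Theorem 4.2 give (1) $\Rightarrow$ (2). If $b$ and $pr$ are recursive, the estimate for $W$ after Definition 3.4 makes the sample bound recursive. The implication (2) $\Rightarrow$ (3) is clear.

Assume (3), with sample bound $(s_n)$. Then $L$ is defined on every unambiguous sequence. Otherwise, on a total extension of that sequence, $L$ would with positive probability get stuck after a fixed number of examples, contradicting Definition 3.1 for large $n$.

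Let $Q(K,\tau)$ be the probability of the following event: for some $m\le|\tau|$, the draws $x_1,\dots,x_m$ are below $|\tau|$, and $L$ outputs a hypothesis above $K$ when they are labelled by $\tau$. This is a rational number computable from $K$ and $\tau$. Put
$$T_K=\Big\{\tau:Q(K,\tau)\le1-\frac1{K+1}\Big\}.$$
For $f\in S$, the probability that all hypotheses are at most $K$ increases with $K$ to a positive limit. So it is at least $\frac1{K+1}$ for some $K$, and condition (i) of Lemma 2.4 holds.

Given $K$ and $x$, choose the least $n$ and then the least $B=B(K,x)\ge\max\{x,s_n\}$ with
$$\frac1{n+1}\le\min\Big\{q(x),\frac1{3(K+1)}\Big\},\qquad s_n\cdot tail(B)\le\frac1{3(K+1)}.$$
Let $\tau\in T_K$ with $|\tau|>B$, and let $g$ be a total extension of $\tau$. With probability at least $1-\frac2{3(K+1)}>Q(K,\tau)$, the first $s_n$ draws are at most $B$ and $L$ outputs on them a hypothesis $e_n$ of error less than $q(x)$. For one such outcome we must have $e_n\le K$, and $\varphi_{e_n}$ agrees with $\tau$ on $[0,x]$. This is condition (ii).

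Hence $S$ has a delay, and (1) follows from Proposition 2.5. If $(s_n)$ is recursive, so are $B$ and the delay. $\square$

## 5 Optimality of the Bounds

We now show that $\Lambda_n$ cannot be lowered by any constant factor. This holds even for learners that know the distribution and need only succeed with positive probability.

Two old ideas enter the proof. Functions whose values bound their own running times go back to Blum and Blum [2] and also appear in [9]. Random choices are removed by the method of conditional expectations [5]. Soloveichik [13] likewise made an averaging argument effective in order to obtain a hard computable target. There the distribution varies. Here it is fixed, and infinitely many events of small probability have to be accumulated on a single function.

**Theorem 5.1 (Lower Bound).** *For every recursive delay function $b$ there is a class $S_b$ with delay $b$ and the following property. If $pr$ is recursive and fair, and $L$ has a sample bound $(s_n)$ under $pr$ with*
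$$\limsup_{n\to\infty}\ s_n/\Lambda_n<1,$$
*then on some $f\in S_b$ the hypotheses of $L$ are unbounded with probability 1. Moreover, the union of all the classes $S_b$ is weakly consistently Ex-learnable.*

*Proof.* The idea is to record the time needed to compute each block of $f$ at one rarely drawn argument. Until such an argument appears, $f$ looks like a random function, on which an accurate learner must use large indices.

(a) *The classes.* Fix a program for $b$, and let $\beta(x)$ be its running time on $x$. A *plan* is a program $P$ that from time to time prints a message, consisting of a number $z_i$ and a nonempty string, for $i=0,1,\dots$. Let $t_i$ be the step at which message $i$ is completed. Let $a$ be the concatenation of the strings, with string $i$ occupying the positions $[y_i,y_{i+1})$. Define the partial recursive function $f_P$ by
$$f_P(x)=a(x)+2^x\Big(\beta(x)+\sum_{j\le i,\ z_j=x}t_j\Big)\qquad(y_i\le x<y_{i+1}).$$
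An index of $f_P$ is computable from $P$ and the program for $b$.

Say that $P$ *explains* $g$ at $x$ iff $P$ completes the message containing $a(x)$ within $\max\{g(z):z\le b(x)\}$ steps, and $f_P(x)=g(x)$. This is decidable from $g[b(x)+1]$. Let $S_b$ consist of the total functions that are explained at all $x$ by one plan.

Put $\tau$ into $T_K$ iff some plan $P\le K$, for which the index of $f_P$ is at most $K$, explains $\tau$ at all $x$ with $b(x)<|\tau|$. Lemma 2.4 with $B(K,x)=b(x)$ shows that $S_b$ has delay $b$.

For the union, let the program for $b$ also range over all programs up to $K$. Demand for each $x<|\tau|$ that it halts on $x$ within $\tau(x)$ steps and that, if its value is below $|\tau|$, $P$ explains $\tau$ at $x$. The sets $T_K$ remain uniformly recursive, and (i) holds because $f_P(x)\ge\beta(x)$. Condition (ii) holds if $B(K,x)$ is the maximum of $x$ and all defined values $\varphi_e(y)$ with $e\le K$, $y\le x$. So the union has a delay, and Proposition 2.5 applies.

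(b) *Parameters.* Let $pr$ and $L$ be as in the theorem. Choose a rational $\theta\in(0,1)$ and an integer $\nu_0\ge1$ such that $s_n\le\theta\Lambda_n$ for all $n\ge\nu_0$. For $i\ge1$ put
$$\nu_i=\nu_0+i\lceil\log_2(i+1)\rceil,\qquad n_i=\min\{n:N_n=\nu_i\},$$
$$p_i=\mu_{n_i},\qquad m_i=\big\lceil\theta\lceil\ln\nu_i\rceil/p_i\big\rceil.$$
Then $n_i+1\ge\nu_i\ge\nu_0+i$, and hence $m_i\ge s_{n_i}$. Since $\nu_{i+1}-\nu_i\ge\log_2(i+2)$, we have $p_{i+1}\le\frac2{i+2}\,p_i$.

Let $z_i$ be the least point of $[0,b(k_{n_i})]$ with $pr(z_i)=p_i$, and let $y_i=\min\{z_i,k_{n_i}\}$. Put $y_0=z_0=m_0=0$. As $\mu_0>p_1>p_2>\dots$, both $(y_i)$ and $(z_i)$ are strictly increasing. For $i\ge1$,
$$y_i\le z_i\le b(y_i),\qquad pr([y_i,\infty))\ge\frac1{n_i+1}, \tag{4}$$
where the last inequality comes from the minimality of $k_{n_i}$.

The numbers $\zeta_i=\sum_{j\ge i}p_j=p_i(1+O(1/i))$ are uniformly computable reals below 1. Let $E_i$ be the event that none of $z_i,z_{i+1},\dots$ is among the first $m_i$ draws, and let $\pi_i$ be its probability. From $\zeta_im_i\sim\theta\ln i$ and $\zeta_im_{i-1}=O(\frac{\ln i}i)$ we obtain
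$$\pi_i=(1-\zeta_i)^{m_i}=i^{-\theta+o(1)},\qquad(1-\zeta_i)^{m_{i-1}}\to1. \tag{5}$$

(c) *The plan.* Message 0 consists of $z_0$ and $y_1$ zeros. At the start of stage $i\ge1$, the values $a(x)$ with $x<y_i$ have been printed. By the recursion theorem, the plan can find $t_0,\dots,t_{i-1}$ by simulating its own past. For any continuation $a$ of the printed values, let
$$g_{i,a}(x)=a(x)+2^x\Big(\beta(x)+\sum_{j<i,\ z_j=x}t_j\Big).$$
Let $\mathbf P_i$ be the measure under which the printed values are fixed, each remaining $a(x)$ is uniform on $\{0,\dots,2^x-1\}$, and $x_1,x_2,\dots$ follow $pr$, all independently. A *cylinder* prescribes finitely many draws and finitely many values of $a$. Finite unions of cylinders have computable rational measure.

The plan maintains a number $K$, initially 1, and a finite union $F$ of cylinders, initially empty. For the current $K$, let $A_i$ be the event that $E_i$ occurs and $L$ outputs a hypothesis above $K$ while reading the first $m_i$ examples of $g_{i,a}$. It is an effectively enumerable union of cylinders, each prescribing the first $m_i$ draws and no later ones. Stage $i$ is as follows.

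1: If $\mathbf P_i(F)>1-\frac1K$ and the cylinders of $F$ mention no $a(x)$ with $x\ge y_i$, increase $K$ by 1 and reset $F$ to $\emptyset$.

2: If $\mathbf P_i(F)\le1-\frac1K$, put
$$\Delta_i=\pi_i\Big(1-\frac{\mathbf P_i(F)}{(1-\zeta_i)^{m_{i-1}}}-(K+1)2^{1-y_i}\Big)-\frac1{n_i+1}.$$
Search for finitely many cylinders of $A_i$, possibly none, whose addition increases $\mathbf P_i(F)$ by more than $\Delta_i-2^{-i}$. Add them to $F$.

3: Choose values $a(x)<2^x$ on $[y_i,y_{i+1})$ such that $\mathbf P_{i+1}(F)\ge\mathbf P_i(F)$. Print them together with $z_i$.

The choice in step 3 is possible because $\mathbf P_i(F)$ is the average over the finitely many choices.

(d) *Step 2 terminates.* Since $\Delta_i$ is a computable real, it suffices to show $\mathbf P_i(A_i\setminus F)\ge\Delta_i$.

Let $U$ be the event that $L$, on $m_i$ examples of $g_{i,a}$, does not output a hypothesis $e_{n_i}$ of error less than $\frac1{n_i+1}$. The sample bound holds for every $a$, so $\mathbf P_i(U)\le\frac1{n_i+1}$.

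Let $C$ be the event that $\varphi_e(x)\downarrow\equiv a(x)\pmod{2^x}$ for some $e\le K$ and $x\ge y_i$. It has probability at most $(K+1)2^{1-y_i}$ and is independent of $E_i$.

Outside $U$, the hypothesis $e_{n_i}$ is correct at some $x\ge y_i$, by (4). Outside $U\cup C$ it therefore exceeds $K$. Thus $A_i\supseteq E_i\setminus(U\cup C)$.

Finally, $F$ depends only on $a$ and the first $m_{i-1}$ draws, so
$$\mathbf P_i(E_i\cap F)\le\mathbf P_i(F)(1-\zeta_i)^{m_i-m_{i-1}}.$$
Subtracting the bounds for $E_i\cap F$, $E_i\cap C$ and $U$ from $\pi_i$ gives $\Delta_i$.

All stages therefore end, and $f=f_P$ is total. For $x\in[y_i,y_{i+1})$ we have $z_i\le b(x)$ and $f(z_i)\ge t_i$, because $y_i\le z_i\le b(y_i)$. Hence $f\in S_b$.

(e) *$K$ tends to infinity.* Suppose $K$ is constant from some stage on. From then on the measure of $F$ never decreases. If it ever exceeded $1-\frac1K$, then $F$ would stay fixed and step 1 would eventually increase $K$. So step 2 applies at almost all stages. By (5), for large $i$,
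$$\Delta_i\ge\frac{\pi_i}{2K}-\frac1i\ge\frac{\pi_i}{4K}.$$
As $\theta<1$, the sum of the $\Delta_i-2^{-i}$ diverges. This is impossible, since the measure of $F$ is at most 1.

(f) *Conclusion.* Let $a$ now be the sequence actually printed, and consider the stage at which a value $K$ is abandoned. All values of $a$ mentioned in $F$ have been printed by then. So the sequences of draws that, together with $a$, belong to $F$ have probability greater than $1-\frac1K$.

Each such sequence belongs with $a$ to some $A_i$ formed with this $K$. Its first $m_i$ draws avoid $z_i,z_{i+1},\dots$, and these are the only places where $f$ can differ from $g_{i,a}$. So $L$ receives the same first $m_i$ examples from $f$ as from $g_{i,a}$, and outputs a hypothesis above $K$.

Thus, for every $K$, some hypothesis of $L$ on $f$ exceeds $K$ with probability greater than $1-\frac1K$. These events decrease as $K$ grows, so their intersection has probability 1. $\square$

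Call a sequence $(\Gamma_n)$ *optimal* for $b$ and $pr$ iff two things hold. First, every class with delay $b$ has a combined learner with sample bound $(1+o(1))\Gamma_n$ under $pr$. Second, for some class with delay $b$, every sample bound $(s_n)$ under $pr$ of every combined learner satisfies $\limsup s_n/\Gamma_n\ge1$.

**Corollary 5.2 (Large Delays).** *For every recursive fair $pr$ there is a recursive delay function $b^*$ such that $(\Lambda_n)$ is optimal for every recursive delay function $b\ge b^*$.*

*Proof.* Take $u_n$ from Theorem 4.4. Choose $b^*$ with $1/q(b^*(x))\ge u_n$ for the finitely many $n$ with $k_n\le x$. Then $n<u_n\le1/\mu_n=o(\Lambda_n)$. Apply Theorems 4.4 and 5.1. $\square$

For power laws the two bounds meet already at the smallest delay $b(x)=x$.

**Theorem 5.3 (Law of the Iterated Logarithm).** *Let $b$ be a delay function with $b(x)\sim c'x^\gamma$, where $c'>0$ and $\gamma\ge1$. Every class with delay $b$ has one combined learner which, under every power law $pr$, has the sample bound*
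$$(1+o(1))\,\frac{\ln\ln n}{pr(b(k_n))}.$$
*If $b$ and $pr$ are recursive, this bound is optimal.*

*Proof.* Let $pr(x)\sim cx^{-\alpha}$. Then $tail(x)\sim\frac c{\alpha-1}x^{1-\alpha}$, so there are constants $C,C'>0$ with
$$k_n\sim Cn^{1/(\alpha-1)},\qquad\frac1{\mu_n}=\frac1{pr(b(k_n))}\sim C'n^{\alpha\gamma/(\alpha-1)}.$$
In particular $\mu_{n+1}\sim\mu_n$, so $N_n\sim\log_2(1/\mu_n)$ and $\Lambda_n\sim(\ln\ln n)/\mu_n$. The lower bound is now Theorem 5.1.

For the upper bound, fix a recursive sequence of integers $j_n\ge2$ with $j_n\to\infty$ and $j_n=O(\ln\ln\ln n)$. Use Theorem 4.2 with $\rho_n=\frac{1-1/j_n}{n+1}$ and the horizon of Proposition 3.6. Neither choice depends on $pr$. We have $d_n=\frac1{5j_n(n+1)}$, and so
$$u_n=O\big(nj_n^2\ln n+(nj_n)^{\alpha/(\alpha-1)}\big)=o(\Lambda_n).$$
Furthermore $\kappa(\rho_n)\sim k_n$, so $\ell_n=b(\kappa(\rho_n))\sim b(k_n)$. Proposition 3.6 gives $W(\ell_n,n)\le(1+o(1))\Lambda_n$. $\square$

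**Example 5.4 (The Price of Convergence).** For $pr(x)=\frac1{(x+1)(x+2)}$ we have $k_n=n$. The optimal bound for a polynomial delay $b$ is therefore $b(n)^2\ln\ln n$. Waiting for all of $0,\dots,b(n)$, as the bound in [9] does, already takes on the order of $b(n)^2\ln n$ examples. Approximation without convergence needs only $O(n^2)$ examples, by tabulating the data on the sets $X_j$ for $\rho_j=\frac1{2j+2}$. So even for $b(x)=x$, convergence costs an unbounded factor.

Finally, the dependence of our bounds on a possibly nonrecursive delay cannot be avoided.

**Corollary 5.5 (No Recursive Bound).** *There is a class that has combined learners, none of which has a recursive sample bound under any recursive fair distribution.*

*Proof.* Take the union of the classes $S_b$, which has a combined learner by Theorems 5.1 and 4.5. Suppose such a learner has a recursive sample bound $(s_n)$ under a recursive fair $pr$. Choose a recursive delay function $b$ with $1/q(b(x))\ge s_n$ whenever $k_n\le x$. Then $s_n/\Lambda_n\le1/\ln N_n\to0$, so the learner fails on a member of $S_b$. $\square$

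**Remark 5.6 (What Remains Open).** As usual for a law of the iterated logarithm, the lower bound concerns infinitely many $n$. It also concerns the hardest class of a given delay, and particular classes may be easier. Two questions are left. What is the optimal bound for irregular distributions and small delays, where $u_n$ may exceed $\Lambda_n$? And for which families of distributions, beyond the power laws, can a single learner attain $\Lambda_n$ throughout?
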